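# The minimax power of black-box tests for algorithmic stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression algorithm is stable if deleting one of its $n$ training points rarely moves its predictions by much. Kim and Barber bounded the power of every assumption-free black-box test of stability. They showed that the bound is attained when the data supply a small whole number $\kappa$ of training sets, but for larger $\kappa$ it soon becomes trivial. We prove a finite-sample bound on the power that a test can guarantee, which is strictly smaller than theirs beyond the small-sample regime. When the tolerated probability of instability is $\delta\le 1/10$, a single valid test attains the new bound up to a uniform additive error $O(\min\{\delta,\kappa^{-1/4}+1/n\})$. The term $1/n$ is absent if all data are labeled. For other $\delta$, we determine the large-$\kappa$ minimax power in terms of a variational constant. We also find the largest power possible at an individual algorithm and continuous distribution. It equals the Kim–Barber bound for every real $\kappa\ge1$, and drops to the level of the test for $\kappa<1$.

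## 1 Introduction

A regression algorithm turns a training set into a prediction rule:
$$\mathcal A:\ (X_1,Y_1),\dots,(X_n,Y_n)\ \longmapsto\ \widehat\mu .$$
Many guarantees for $\widehat\mu$ require that a single training point has little effect on it. Examples include generalization bounds (Bousquet and Elisseeff, 2002) and coverage of the jackknife (Barber et al., 2021). When $\mathcal A$ is too complicated to analyze, this property has to be checked by running it.

Kim and Barber (2023) formalized such checks as hypothesis tests. Their main theorem bounds the power of any valid test by a quantity that grows exponentially in $\kappa$, the number of training sets that fit into the available data. A Binomial test based on one split of the data attains this bound when $\kappa$ is a small integer. Their results leave open the optimal power for other values of $\kappa$, and whether the Binomial test remains optimal.

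In this paper we show that the problem is governed by a Binomial experiment with one trial per *data point*, rather than one per training set. This experiment gives a smaller bound on the power that can be guaranteed, and we construct tests showing that the bound is sharp up to a uniformly small error.

## 2 Background and framework

We use the setting of Kim and Barber (2023). An algorithm maps a finite dataset $\mathcal D$ of points in $\mathbb R^d\times\mathbb R$ and a seed $\xi\sim\mathrm{Uniform}[0,1]$ to a function $\mathcal A[\mathcal D;\xi]:\mathbb R^d\to\mathbb R$. It is jointly measurable, and symmetric in the data up to a coupling of the seeds.

Throughout, $\epsilon\ge0$, $\alpha,\delta\in(0,1)$ and $n\ge2$. We write $v=\delta(1-\delta)$ and $z_\alpha=\Phi^{-1}(\alpha)$, where $\Phi$ is the standard normal distribution function. The letter $C$ denotes constants that **depend only on $\alpha$** and may change from line to line.

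### 2.1 Algorithmic stability

**Definition 1.** Draw $(X_i,Y_i)$ i.i.d. from $P$. Fit $\widehat\mu_n$ and $\widehat\mu_{n-1}$ on the first $n$ and $n-1$ points with the same seed, and set
$$\delta^*=\mathbb P\{|\widehat\mu_n(X_{n+1})-\widehat\mu_{n-1}(X_{n+1})|>\epsilon\}.\tag{2.1}$$
The triple $(\mathcal A,P,n)$ is *stable* if $\delta^*\le\delta$.

We call an ordered list of $n$ training points and one test point a *block*. A block is *flagged* if the event in (2.1) occurs for it with a fresh seed.

### 2.2 Hypothesis testing framework

We observe $N_\ell$ labeled points from $P$ and $N_u$ unlabeled points from $P_X$, all independent. Let
$$\kappa=\min\Big\{\frac{N_\ell}{n},\frac{N_\ell+N_u}{n+1}\Big\}.$$
A test returns $\widehat T=1$ to certify stability. It is *valid* if $\mathbb P\{\widehat T=1\}\le\alpha$ for every $\mathcal A$ and $P$ with $\delta^*>\delta$.

### 2.3 Black-box tests

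**Definition 2.** A *black-box test* runs for at most countably many rounds. In each round it chooses a finite training set, a seed and finitely many evaluation points, and observes the predictions of $\mathcal A$. These choices and the final output are measurable functions of the data, the earlier rounds and independent randomness.

The power that can be guaranteed at instability level $\delta_1\in[0,\delta]$ is the *minimax power*
$$\beta(\delta_1)=\sup_{\widehat T\text{ valid, black-box}}\ \ \inf_{(\mathcal A,P):\ \delta^*\le\delta_1}\mathbb P\{\widehat T=1\}.$$

For $0\le p_1\le p_0<1$, let $\pi(N;p_1,p_0)$ be the largest power of a level-$\alpha$ test of $\mathrm{Binomial}(N,p_0)$ against $\mathrm{Binomial}(N,p_1)$. By the Neyman–Pearson lemma, it is attained by the randomized lower-tail test of size $\alpha$. It is nonincreasing in $p_1$.

**Example 1 (The Binomial test of Kim and Barber).** Form $\lfloor\kappa\rfloor$ disjoint blocks and apply the lower-tail test to the number flagged. This test is valid and has power $\pi(\lfloor\kappa\rfloor;\delta^*,\delta)$.

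#### 2.3.1 Known bounds on power

Kim and Barber (2023, Theorem 2) prove that, at every stable triple, every valid black-box test has power at most
$$\beta_{\rm KB}(\delta^*)=\Big\{\alpha\Big(\frac{1-\delta^*}{1-\delta}\Big)^{\kappa}\Big\}\wedge1.\tag{2.2}$$
The Binomial test attains (2.2) if $\kappa$ is an integer and either $\alpha\le(1-\delta)^\kappa$ or $\delta^*=0$.

Luo and Barber (2024a) extend the bound to finite data spaces and limited computation. Luo and Barber (2024b) prove an analogue for the risk of an algorithm. These bounds keep the exponential form of (2.2).

## 3 Limits of black-box testing

We first construct a test that uses many splits of the data. We then prove the new bound and show that it is sharp.

### 3.1 The resplitting test

A *kernel* of order $m$ is a symmetric, measurable, $[0,1]$-valued function $h$ of i.i.d. variables $Z_1,\dots,Z_m$. Its *weight* is $w(h)=m\operatorname{Var}(\mathbb E[h\mid Z_1])$. Let $W_m(\delta)$ be the supremum of $w(h)$ over all laws of $Z_1$ and all kernels of order $m$ with mean $\delta$.

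**Proposition 1.** For all $m\ge2$ and $\delta\le1/10$,
$$W_m(\delta)=m(1-\delta)^2\big\{(1-\delta)^{-1/m}-1\big\}.\tag{3.1}$$

In combinatorial terms, $W_m$ asks for the largest sum of squared degrees in a dense $m$-uniform hypergraph. Ahlswede and Katona (1978) solved this problem for graphs, and a recent preprint (arXiv:2612.24469) determines the finite maximum for every fixed $m$. Li and Prokhorov (2024) state a related stop-loss bound for i.i.d. sums. We use Proposition 1 as a tool and claim no priority for it. Appendix A gives a direct proof that does not rely on these works.

Set
$$\kappa_0=\frac{N_\ell}{n+1},\qquad b=\lfloor\kappa_0^{1/4}\rfloor,\qquad W=W_{n+1}(\delta).$$
Note that $\kappa_0\le\kappa\le\frac32\kappa_0$. When $bv\ge1$, put $J=\lfloor\kappa_0/b\rfloor-2b^2$ and define the *resplitting test* as follows.

1. Form $J+2b^2$ disjoint batches of $b(n+1)$ labeled points.
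2. Order batch $j$ uniformly at random, cut it into $b$ blocks, and count the flagged blocks. Repeat this $b$ times independently, and let $V_j$ be the average count.
3. Estimate the variance by $\widehat\sigma^2=\frac1{2b^2}\sum_{i=1}^{b^2}(V_{J+2i}-V_{J+2i-1})^2$. With an independent $G\sim N(0,1)$, compute
$$R=\frac{\sum_{j=1}^J(V_j-b\delta)}{\sqrt{JbW}}+\Big(1-\frac{\widehat\sigma^2}{bW}\Big)_+^{1/2}G .$$
4. If $R\le z_\alpha$, return $\widehat T=1$ with probability $\alpha/(\alpha+c_\alpha/b)$. In all other cases return $0$.

Averaging over splits is the classical incomplete U-statistic construction (Hoeffding, 1963; Blom, 1976). The added noise raises the variance to its worst-case value, so that the power depends almost entirely on $\delta^*$. Define
$$\beta_{\rm G}(\delta_1)=\Phi\Big(z_\alpha+(\delta-\delta_1)\sqrt{\kappa_0/W}\Big).$$

**Theorem 1.** There is a constant $c_\alpha$, depending only on $\alpha$, for which the following holds whenever $bv\ge1$. The resplitting test is a valid black-box test and makes at most $2\kappa^{5/4}$ calls to $\mathcal A$. At every stable triple,
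$$\big|\mathbb P\{\widehat T=1\}-\beta_{\rm G}(\delta^*)\big|\le C\kappa^{-1/4}.$$

The proof is in Appendix B.

### 3.2 A sharp bound on minimax power

Let $p_m(u)=1-(1-u)^{1/m}$, and define
$$\bar\beta(\delta_1)=\min\Big\{\pi\big(N_\ell;\,p_n(\delta_1),p_n(\delta)\big),\ \ \pi\big(N_\ell+N_u;\,p_{n+1}(\delta_1),p_{n+1}(\delta)\big)\Big\}.\tag{3.2}$$
The following is our main result.

**Theorem 2.** Fix any $N_\ell,N_u\ge0$.

**(a)** For every $\delta\in(0,1)$ and $\delta_1\in[0,\delta]$,
$$\beta(\delta_1)\le\bar\beta(\delta_1)\le\beta_{\rm KB}(\delta_1).$$
The second inequality is strict whenever $0<\delta_1<\delta$ and $\alpha>(1-\delta)^\kappa$.

**(b)** Let $\delta\le1/10$ and
$$r=\min\Big\{\delta,\ \kappa^{-1/4}+\frac{\mathbf 1\{N_u>0\}}{n}\Big\}.$$
There is a valid black-box test, making at most $2\kappa^{5/4}$ calls to $\mathcal A$, whose power at every stable triple is at least $\bar\beta(\delta^*)-Cr$. Consequently,
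$$\bar\beta(\delta_1)-Cr\le\beta(\delta_1)\le\bar\beta(\delta_1)\qquad\text{for all }\delta_1\in[0,\delta].$$

The proof is in Appendix C. Kim and Barber obtain (2.2) by planting, under the null, rare points that corrupt the fit. Part (a) uses the same device, but plants these points under both hypotheses, so that a test must estimate their frequency. Only two explicit algorithms on binary data are needed. Thus (a) also applies to tests that can read the code of $\mathcal A$, and to finite data spaces with unlimited computation.

Most of the work lies in part (b), which shows that no other form of instability is appreciably harder to test.

#### 3.2.1 Suboptimality of the Binomial test

Fix $n$ and $\delta\le1/10$. Take $N_u=0$ and $\delta^*=\delta-t/\sqrt\kappa$ with $t>0$, and let $\kappa\to\infty$. By the central limit theorem, the power of the Binomial test tends to $\Phi(z_\alpha+t/\sqrt v)$. By Theorem 1, the power of the resplitting test tends to $\Phi(z_\alpha+t/\sqrt W)$.

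Formula (3.1) gives $W<v$, because $m(x^{1/m}-1)<x-1$ for $x>1$. So the Binomial test is not optimal for large $\kappa$. Its loss is modest in this range of $\delta$: for $\delta=0.1$ and large $n$, we have $W/v\approx0.948$.

#### 3.2.2 The parameter $\kappa$

For fixed $\alpha$ and $\delta$, the bound (2.2) becomes trivial once $\kappa$ is of order $1/(\delta-\delta_1)$. The new bound stays informative up to order $1/(\delta-\delta_1)^2$. For example, take $\alpha=\delta=0.1$, $\delta_1=0.05$, $\kappa=43$ and $n$ large. Then $\beta_{\rm KB}=1$, whereas $\bar\beta\approx0.45$.

## 4 Extensions

### 4.1 Larger values of $\delta$

The resplitting test is asymptotically minimax for every $\delta$, whether or not $W$ is known in closed form.

**Theorem 3.** For any $\delta\in(0,1)$ with $bv\ge1$, and any $\delta_1\in[0,\delta]$,
$$|\beta(\delta_1)-\beta_{\rm G}(\delta_1)|\le C\Big(\kappa^{-1/4}+\frac{\mathbf 1\{N_u>0\}}n\Big).$$

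The proof is in Appendix D. In particular, fix $\delta$ and a target power $\beta_0\in(\alpha,1)$, and take $N_u=0$. As $\delta_1\uparrow\delta$, the sample size necessary and sufficient to guarantee this power is
$$N_\ell=(1+o(1))\,\frac{(n+1)\,W_{n+1}(\delta)\,\{\Phi^{-1}(\beta_0)-z_\alpha\}^2}{(\delta-\delta_1)^2}.$$

### 4.2 Power at individual triples

Theorem 2 concerns the hardest triple with a given $\delta^*$, whereas (2.2) holds at every triple. The next result shows when a bound of the latter kind can be improved.

**Theorem 4.**

**(a)** Let $\kappa\ge1$, not necessarily an integer. There is a valid black-box test whose power equals $\beta_{\rm KB}(0)$ at every triple with $\delta^*=0$. Moreover, for every $P$ and every $\delta_1\in[0,\delta]$, its power equals $\beta_{\rm KB}(\delta_1)$ for some algorithm with $\delta^*=\delta_1$.

**(b)** Let $\kappa<1$. Then every valid black-box test satisfies $\mathbb P\{\widehat T=1\}\le\alpha$ for every $\mathcal A$ and every $P$ with a Lebesgue density.

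The proof is in Appendix E. By (a), when $\kappa\ge1$ no smaller function of $\delta^*$ can bound the power at every triple, which is why Theorem 2 is stated in minimax form. By (b), when $\kappa<1$ the bound (2.2) improves to $\alpha$ for continuous data. This includes the case $N_\ell=n$, $N_u=0$.

## 5 Discussion

We have identified the minimax power of stability testing up to a uniform additive error, and the best-case power for continuous data exactly. Three questions are not settled here.

- We have not shown that $\beta=\bar\beta$ exactly in general, and we do not claim that the rate $\kappa^{-1/4}$ is optimal. Since $C$ depends on $\alpha$, the attainment results do not cover exponentially small levels.
- The resplitting test ignores unlabeled points. For large $\kappa$ they can add at most $O(1/n)$ to the minimax power, but their exact value at fixed $n$ remains open.
- For $1/10<\delta<9/10$ we have left $W$ in variational form. The range $\delta\ge9/10$ follows from Proposition 1, because $W_m(\delta)=W_m(1-\delta)$.

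## References

- Ahlswede, R. and Katona, G. O. H. (1978). Graphs with maximal number of adjacent pairs of edges. *Acta Math. Acad. Sci. Hungar.* 32.
- Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14.
- Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.
- Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.
- Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika* 63.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* 2.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
- Friedgut, E., Kalai, G. and Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29.
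- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Kim, B. and Barber, R. F. (2023). Black-box tests for algorithmic stability. *Inf. Inference* 12. arXiv:2111.15546.
- Li, Z. and Prokhorov, A. (2024). Improved semi-parametric bounds for tail probability and expected loss: theory and applications. arXiv:2404.02400.
- Luo, Y. and Barber, R. F. (2024a). Is algorithmic stability testable? A unified framework under computational constraints. arXiv:2405.15107.
- Luo, Y. and Barber, R. F. (2024b). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
- *Maximizing the sum of squared degrees in every fixed rank* (2026). Preprint, arXiv:2612.24469.

## A Proof of Proposition 1

### A.1 Basic facts about kernels

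**(K1)** Replace each $Z_i$ by $U_i=\mathbb E[h\mid Z_i]$, and $h$ by $\mathbb E[h\mid U_1,\dots,U_m]$. This gives a kernel on $[0,1]^m$ with the same mean and weight, and with $\mathbb E[h\mid U_1]=U_1$.

**(K2)** The weight is the variance of the additive projection of $h$, so $w(h)\le\operatorname{Var}h$. Also $w(1-h)=w(h)$. The kernel $\max_iZ_i$ with $Z_i\sim\mathrm{Bernoulli}(p_m(\delta))$ has mean $\delta$, and its weight is the right side of (3.1). This is at least $(1-\delta)^2\log\frac1{1-\delta}\ge(1-\delta)v$. Passing to complements when $\delta>1/2$, we see that some kernel with mean $\delta$ has weight at least $v/2$. Hence $v/2\le W_m(\delta)\le v$.

**(K3)** If $h$ has mean $\delta'$, then $w(h)\le(1+|\delta-\delta'|/v)^2\,W_m(\delta)$. Indeed, we obtain a kernel with mean $\delta$ by multiplying $h$ by $\delta/\delta'$ if $\delta'>\delta$, or $1-h$ by $(1-\delta)/(1-\delta')$ if $\delta'<\delta$.

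**(K4)** Integrating out one argument gives $W_n(\delta)\ge\frac n{n+1}W_{n+1}(\delta)$.

### A.2 The upper bound

By (K2), applied with $f=1-h$, it remains to show that every kernel $f$ with mean $\theta\ge0.9$ satisfies
$$\mathbb E\big[(\mathbb E[f\mid Z_1])^2\big]\le\theta^{2-1/m}.$$
Suppose this fails. After replacing $f$ by $(1-t)f+t$ for small $t>0$, it fails for a kernel with mean $\theta_1>0.9$.

**Step 1: an extremal counterexample.** Let
$$\Psi(\theta)=\theta^{2-1/m}+\frac{(\theta_1-\theta)_+^2}{(\theta_1-0.9)^2}.$$
Take a law $\nu$ on $[0,1]$ and a kernel $f$ of i.i.d. variables $U_1,\dots,U_m\sim\nu$. Write $U=U_1$, $S=\sum_iU_i$ and $f_1=\mathbb E[f\mid U]$. Consider
$$\mathcal J=\mathbb E[fS]-\tfrac m2\mathbb EU^2-\tfrac m2\Psi(\mathbb Ef)=\tfrac m2\big\{\mathbb Ef_1^2-\Psi(\mathbb Ef)-\mathbb E(f_1-U)^2\big\}.$$

Identify $f$ with the symmetric measure $f\nu^{\otimes m}\le\nu^{\otimes m}$. The pairs $(\nu,f\nu^{\otimes m})$ form a weakly compact set on which $\mathcal J$ is continuous, so a maximizer exists. By (K1), the maximum is positive and the maximizer has $f_1=U$ almost surely.

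Fix this maximizer, and write $\theta=\mathbb Ef=\mathbb EU$. Since $\Psi\ge1$ on $[0,0.9]\cup\{1\}$,
$$0.9<\theta<1,\qquad \mathbb EU^2>\theta^{2-1/m}.\tag{A.1}$$

**Step 2: first-order conditions.** Let $\tau=\frac m2\Psi'(\theta)$. Along the two paths below, the derivative of $\mathcal J$ at $t=0$ equals that of $\mathbb E[f(S-\tau)]-\frac m2\mathbb EU^2$, and it cannot be positive.

The path $(1-t)f+t\mathbf 1\{S>\tau\}$ gives $\mathbb E(S-\tau)_+\le\mathbb E[f(S-\tau)]$. Hence, almost surely,
$$f=1\text{ on }\{S>\tau\},\qquad f=0\text{ on }\{S<\tau\}.\tag{A.2}$$

Next let $e_u$ be the point mass at $u\in[0,1]$. Replace $\nu$ by $\nu_t=(1-t)\nu+te_u$, and $f\nu^{\otimes m}$ by
$$(1-t)^mf\nu^{\otimes m}+t(1-t)^{m-1}\mathbf 1\{S>\tau\}\sum_{i=1}^m\nu^{\otimes(i-1)}\otimes e_u\otimes\nu^{\otimes(m-i)}\ \le\ \nu_t^{\otimes m}.$$
Put $T=\tau-\sum_{i\ge2}U_i$ and $F(u)=\mathbb E(u-T)_+-u^2/2$. The derivative along this path is $m\{F(u)-\mathbb EF(U)\}$. So $F\le\gamma:=\mathbb EF(U)$ on $[0,1]$. This forces $F(U)=\gamma$ almost surely, and $\gamma\ge F(0)\ge0$. In summary,
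$$\mathbb E[f\mid U]=U,\qquad \mathbb E[f(S-\tau)\mid U]=U^2/2+\gamma,\qquad\gamma\ge0.\tag{A.3}$$

**Step 3: the values of $U$ form two clusters.** Let $Q$ have density $f/\theta$ with respect to $\nu^{\otimes m}$. Set $s^2=\operatorname{Var}_QS$ and $\bar u=\mathbb E_QU=\mathbb EU^2/\theta\ge\theta$.

By (A.3), $\mathbb E_Q[S-\tau\mid U]=U/2+\gamma/U$. We also have $s^2=m\operatorname{Cov}_Q(S,U)$ by symmetry, and $\operatorname{Cov}_Q(U,1/U)\le0$. Therefore
$$m\bar u-\tau\ge\bar u/2,\qquad s^2\le\tfrac m2\operatorname{Var}_QU.\tag{A.4}$$

Take $0<u<u'$ in a set of full $\nu$-measure on which (A.2) and (A.3) hold conditionally on $U$. By (A.2), $f(u,\cdot)\le f(u',\cdot)$ almost everywhere. So the law of $T$ under $Q$, given $U=u'$, is a mixture of the laws obtained by weighting with $f(u,\cdot)$ and with $f(u',\cdot)-f(u,\cdot)$. The mixing proportions are $u/u'$ and $1-u/u'$.

By (A.3), the two component means are $u/2-\gamma/u$ and $(u+u')/2$, which differ by at least $u'/2$. Hence $\operatorname{Var}_Q(S\mid U=u')\ge u(u'-u)/4$. This also holds trivially if $u'\le u$ or $u=0$. Averaging over $u'$ under $Q$ gives
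$$U(\bar u-U)\le4s^2\quad\text{almost surely under }\nu.\tag{A.5}$$

As in Friedgut, Kalai and Naor (2002), we now use that $f$ is nearly additive. Let $w=\operatorname{Var}S=\operatorname{Cov}(f,S)$, which is the weight of $f$. By (A.1),
$$w\ge\theta^2\log(1/\theta)\ge2\theta^2(1-\theta)/(1+\theta).$$
Therefore
$$0\le\theta(1-\theta)-w\le\frac{\theta(1-\theta)^2}{1+\theta}\le0.005.\tag{A.6}$$
The law of total variance, applied to a coin with success probability $f$, gives $w\ge\theta s^2+w^2/\{\theta(1-\theta)\}$. Hence $\theta s^2\le\theta(1-\theta)-w$, and (A.6) yields $4s^2\le0.04/1.9$.

Let $\eta=0.025$. Since $\eta(0.9-\eta)>0.04/1.9$, (A.5) shows that almost surely either $U\le\eta$ or $U\ge\bar u-\eta$.

**Step 4: each cluster is a single point.** Let $c=\mathbb E[U\mid U>\eta]$, and write $U_i=c+\phi_i-D_i$, where
$$\phi_i=(U_i-c)\mathbf 1\{U_i>\eta\},\qquad D_i=(c-U_i)\mathbf 1\{U_i\le\eta\}.$$
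Then $\mathbb E\phi_i=0$, $\phi_iD_i=0$ and $0\le D_i\le1$. Put
$$V=m\mathbb E\phi_1^2,\qquad \Gamma=m\mathbb ED_1=m(c-\theta).$$
Since $D_1^2\ge(c-\eta)D_1$, we have $\operatorname{Var}D_1\ge(\theta-\eta)\mathbb ED_1$. Thus
$$V+0.875\,\Gamma\le V+m\operatorname{Var}D_1=w\le0.09.\tag{A.7}$$

Let $a$ be the essential supremum of $U\mathbf 1\{U\le\eta\}$. By (A.5) and (A.4),
$$0.7875\,a\le\theta a(\bar u-a)\le2m\,\mathbb E[U(U-c)^2]\le2V+2a\Gamma.$$
As $2\Gamma<0.21$ by (A.7), this gives $a\le4V$.

Now let $\Lambda=\sum_i\phi_i$ and $\Xi=\sum_{i\ne j}\phi_i\phi_j$. From (A.3),
$$\mathbb E[f\Lambda]=V,\qquad \mathbb E[f\Lambda^2]=cV+m\mathbb E\phi_1^3+\mathbb E[f\Xi],\qquad \mathbb E[f(S-\tau)\Lambda]=cV+\tfrac m2\mathbb E\phi_1^3 .$$
Substituting $S-\tau=(mc-\tau)+\Lambda-\sum_iD_i$ in the last identity gives
$$0=(mc-\tau)V+\tfrac m2\mathbb E\phi_1^3+\mathbb E[f\Xi]-m\mathbb E[fD_1\Lambda].\tag{A.8}$$
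We bound the four terms in turn.

- We have $\theta\bar u=\mathbb E[U(c+\phi_1-D_1)]\le c\theta+V/m$. With (A.4), this gives $mc-\tau\ge0.45-V/0.9$.
- We have $\phi_1\ge\theta-\eta-c=-\eta-\Gamma/m$. Since $m\ge2$, it follows that $\frac m2\mathbb E\phi_1^3\ge-(0.0125+\Gamma/4)V$.
- The variable $\Xi$ is orthogonal to $1$ and $S$, and $\mathbb E\Xi^2\le2V^2$. Also $\operatorname{Var}(f-S)=\operatorname{Var}f-w\le0.005$ by (A.6). Cauchy–Schwarz gives $\mathbb E[f\Xi]\ge-0.1\,V$.
- On $\{D_1>0\}$ we have $\phi_1=0$. There, conditional Cauchy–Schwarz gives $\mathbb E[f\Lambda\mid U]\le\sqrt{UV}\le\sqrt{aV}\le2V$. Hence $m\mathbb E[fD_1\Lambda]\le2\Gamma V$.

Combining these bounds with (A.7) and (A.8),
$$0\ge(0.3375-V/0.9-2.25\,\Gamma)\,V\ge\{0.3375-3(V+0.875\,\Gamma)\}\,V\ge0.0675\,V.$$
So $V=0$ and $a=0$, which means $U\in\{0,c\}$ almost surely.

Let $q=\mathbb P\{U=c\}$. By (A.3), $f$ vanishes almost surely when some $U_i=0$, so $\theta\le q^m$. Then $\mathbb EU^2=\theta^2/q\le\theta^{2-1/m}$, which contradicts (A.1). ∎

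## B Proof of Theorem 1

Since $bv\ge1$, we have $b\ge4$, $J\ge b^3/2$ and $1-3/b\le bJ/\kappa_0\le1$. Also $1/b\le C\kappa^{-1/4}$. The number of calls is $2b^2\lfloor\kappa_0/b\rfloor\le2\kappa^{5/4}$.

Because $y\,\Phi'(z_\alpha+y)$ is bounded, we have
$$|\Phi(z_\alpha+\rho y)-\Phi(z_\alpha+y)|\le C|\rho-1|\qquad(y\ge0,\ \tfrac12\le\rho\le2).\tag{B.1}$$

Fix any $(\mathcal A,P)$, stable or not. Put $\Delta=\delta-\delta^*$, $v^*=\delta^*(1-\delta^*)$ and $t=\Delta\sqrt{bJ/W}=-\mathbb ER$. We will show that, for a suitable $c_\alpha$,
$$|\mathbb P\{R\le z_\alpha\}-\Phi(z_\alpha+t)|\le c_\alpha/b.\tag{B.2}$$
This implies the theorem. If $\delta^*>\delta$, then $t<0$, so $\mathbb P\{R\le z_\alpha\}\le\alpha+c_\alpha/b$ and step 4 of the test gives validity. If $\delta^*\le\delta$, step 4 costs at most $C/b$ in power, and (B.1) replaces $bJ$ by $\kappa_0$ at a further cost of $C/b$.

**Moments of $V_j$.** The variables $V_j$ are i.i.d., and each is an average of $\mathrm{Binomial}(b,\delta^*)$ variables. Let $\sigma^2=\operatorname{Var}V_j$. Jensen's inequality gives
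$$\sigma^2\le bv^*,\qquad \mathbb E(V_j-b\delta^*)^4\le bv^*+3(bv^*)^2.\tag{B.3}$$

Let $m=n+1$. Let $h$ be the probability that $m$ given points, placed in uniformly random order, form a flagged block. This is a kernel with mean $\delta^*$. Let $H$ be its U-statistic on one batch, and let $w_i$ be the variance of its order-$i$ Hoeffding component. Thus $w_1=w(h)$ and $\sum_iw_i\le v^*$. The variance formula of Hoeffding (1948) gives
$$\operatorname{Var}H=\sum_{i=1}^m\binom mi\binom{bm}i^{-1}w_i\le\sum_{i=1}^m b^{-i}w_i\le\frac{w(h)}b+\frac{v^*}{b^2}.$$
Given the batch, the $b$ counts are i.i.d. with mean $bH$. Therefore
$$\sigma^2\le b^2\operatorname{Var}H+v^*\le b\,w(h)+2v^*.\tag{B.4}$$

**Case $|\Delta|\le v/b$.** Put $x=\sigma^2/(bW)$ and $\widehat x=\widehat\sigma^2/(bW)$. Here $v^*\le2v\le4W$, so (B.4) and (K3) give $x\le1+C/b$. By (B.3) and $bv\ge1$, the fourth central moment of $V_j$ is at most $C(bW)^2$. Since $\widehat x$ averages $b^2$ independent unbiased estimates of $x$, we get $\mathbb E|\widehat x-x|\le C/b$.

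Condition on $\widehat x$, and split $G$ into $J$ i.i.d. normal parts. Then $R+t$ is $J^{-1/2}$ times a sum of $J$ i.i.d. centered variables. Each has third absolute moment at most $C$ and variance $\rho^2=x+(1-\widehat x)_+$. Moreover,
$$|\rho^2-1|\le|\widehat x-x|+C/b.$$
If $\rho^2\ge1/2$, the Berry–Esseen theorem shows that the conditional distribution function of $R+t$ is within $CJ^{-1/2}+C|\rho^2-1|$ of $\Phi$. If $\rho^2<1/2$, the same bound is trivial. Taking expectations proves (B.2).

**Case $|\Delta|>v/b$.** Let $u=|\Delta|/v>1/b$. Then $t^2\ge u^2bvJ\ge u^2b^3/2$. By (B.3), $\operatorname{Var}R\le1+v^*/W\le3+2u$.

If $\mathbf 1\{R\le z_\alpha\}\ne\mathbf 1\{t>0\}$, then $|R+t-z_\alpha|\ge|t|$. By Markov's inequality this event has probability at most $(\operatorname{Var}R+z_\alpha^2)/t^2\le C/b$. The same argument applies to an $N(-t,1)$ variable. So both probabilities in (B.2) are within $C/b$ of $\mathbf 1\{t>0\}$. ∎

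## C Proof of Theorem 2

### C.1 Proof of part (a)

Let $\mathcal A$ return the constant $1+\epsilon$ if the training set has size $n$ and contains a response equal to $1$, and the constant $0$ otherwise. Let $X=0$ and $Y\sim\mathrm{Bernoulli}(p)$. Then $\delta^*=1-(1-p)^n$.

The number $K\sim\mathrm{Binomial}(N_\ell,p)$ of observed ones is sufficient for $p$. So for any test, $\mathbb P\{\widehat T=1\}=\mathbb E_p\varphi(K)$ for some $[0,1]$-valued $\varphi$. For a valid test this is at most $\alpha$ when $p>p_n(\delta)$, and by continuity also at $p=p_n(\delta)$. At $p=p_n(\delta_1)$ it is therefore at most the first term of (3.2).

For the second term, let $Y=0$, and let $X$ equal a fixed nonzero vector with probability $p$ and $0$ otherwise. Let $\mathcal A$ predict $1+\epsilon$ at $x$ if the training set has size $n$ and one of $x_1,\dots,x_n,x$ is nonzero, and predict $0$ otherwise. Now $\delta^*=1-(1-p)^{n+1}$, and the same argument applies with $N_\ell+N_u$ trials. Hence $\beta\le\bar\beta$.

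Choose $(N,m)\in\{(N_\ell,n),(N_\ell+N_u,n+1)\}$ with $N/m=\kappa$. The likelihood ratio of $\mathrm{Binomial}(N,p_m(\delta_1))$ to $\mathrm{Binomial}(N,p_m(\delta))$ is largest at $K=0$, where it equals $L=\{(1-\delta_1)/(1-\delta)\}^\kappa$. Thus $\bar\beta\le(\alpha L)\wedge1=\beta_{\rm KB}$.

Finally, suppose $0<\delta_1<\delta$ and $\alpha>(1-\delta)^\kappa$. The null probability of $K=0$ is $(1-\delta)^\kappa$. So the optimal test spends part of its level on $K\ge1$, where the likelihood ratio is strictly below $L$. Its power is therefore below $\alpha L$. It is also below $1$, because the two laws have the same support and $\alpha<1$. ∎

### C.2 Two lemmas

**Lemma 1.** Let $0\le p_1\le p_0<1$, $0\le p_1'\le p_0'<1$ and $\eta\ge0$. Suppose that
$$N'p_0'\le Np_0,\qquad N(p_0-p_1)\le(1+\eta)N'(p_0'-p_1')+\eta.$$
Then $\pi(N;p_1,p_0)\le\pi(N';p_1',p_0')+C(\eta+p_0+p_0')$.

*Proof.* Moving both hypotheses by at most $t$ in total variation changes the optimal power by at most $t+t/\alpha$, as one sees by multiplying a test by $\alpha/(\alpha+t)$. The total variation distance between $\mathrm{Binomial}(N,p)$ and $\mathrm{Poisson}(Np)$ is at most $p$ (Barbour and Hall, 1984). So it suffices to compare the two Poisson problems.

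Let $a=Np_0$. The case $a=0$ is trivial. Otherwise, let $\mathbf 1\{K<j\}+\rho\mathbf 1\{K=j\}$, with $\rho\in(0,1]$, have size $\alpha$ under $\mathrm{Poisson}(a)$. Let $F(\lambda)$ be its mean under $\mathrm{Poisson}(\lambda)$.

If $j=0$, then $F(\lambda)=\rho e^{-\lambda}$. If $j\ge1$, then $F$ is the tail integral of the log-concave function
$$-F'(\lambda)=e^{-\lambda}\lambda^{j-1}\{(1-\rho)j+\rho\lambda\}/j!\,.$$
In both cases $F$ is log-concave and $0\le-F'\le1$. Log-concavity and $F(a)=\alpha$ give $-xF'(a-x)\le\log(1/\alpha)$ for $0<x<a$.

Hence $H(x)=F((a-x)_+)$ is nondecreasing, with derivative at most $\min\{1,x^{-1}\log(1/\alpha)\}$. It follows that
$$H\big(N(p_0-p_1)\big)\le H\big(N'(p_0'-p_1')\big)+\eta\{1+\log(1/\alpha)\}.$$
The left side is the optimal power in the unprimed Poisson problem. The first term on the right is attainable in the primed problem, by adding independent $\mathrm{Poisson}(a-N'p_0')$ noise to the observation. ∎

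**Lemma 2.** There is $b_0\ge8$, depending only on $\alpha$, such that the following holds when $b\ge b_0$ and $bv\ge1$. Let $h$ be a kernel of order $m\in\{n,n+1\}$ with mean $\delta$ and weight $w\ge v/2$ under a law $P_0$. Put $g(z)=\mathbb E[h\mid Z_1=z]-\delta$ and $P_s=(1-sg)P_0$ for $|s|\le1/2$.

(i) For all sufficiently small $|s|$ with $s<0$, the mean of $h$ under $P_s$ exceeds $\delta$.

(ii) For each $\Delta\in[0,v/b]$ there is $s\in[0,1/2]$ such that $h$ has mean at most $\delta-\Delta$ under $P_s$, and every level-$\alpha$ test of $P_0^{\otimes N_\ell}$ against $P_s^{\otimes N_\ell}$ has power at most
$$\Phi\Big(z_\alpha+\Delta\sqrt{N_\ell/(mw)}\Big)+C/b.$$

*Proof.* Under $P_0$, the variable $\prod_{i\le m}(1-sg(Z_i))-1+s\sum_{i\le m}g(Z_i)$ has mean zero. Its second moment is $(1+s^2w/m)^m-1-s^2w\le(s^2w)^2$. Cauchy–Schwarz and $\operatorname{Var}h\le1/4$ give
$$|\mathbb E_sh-\delta+sw|\le s^2w/2,$$
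which proves (i).

For (ii), the case $\Delta=0$ is trivial. Otherwise let $u=\Delta/w\le2/b$ and $s=u(1+u)$. Then $s-s^2/2\ge u$, so $\mathbb E_sh\le\delta-\Delta$.

Put $\ell=s^{-1}\log(1-sg)$ and $\omega^2=w/m=\mathbb E_0g^2$. Since $|g|\le1$ and $|\ell+g|\le sg^2$, the variance of $\ell$ is $\omega^2(1+O(s))$ under both $P_0$ and $P_s$. Also
$$\mathbb E_s\ell-\mathbb E_0\ell=-s\,\mathbb E_0[g\ell]=s\omega^2(1+O(s)).$$
As $|\ell|\le2$, the Berry–Esseen error for $\sum_{i\le N_\ell}\ell(Z_i)$ is at most $C(N_\ell\omega^2)^{-1/2}\le C/b$ under either law.

Consider the test that rejects when this sum, standardized under $P_0$, exceeds $-z_\alpha-C/b$. For suitable $C$ and $b_0$, its size is at least $\alpha$. By the Neyman–Pearson lemma it is at least as powerful as any level-$\alpha$ test. Its power is at most
$$\Phi\Big(z_\alpha+C/b+s\omega\sqrt{N_\ell}\,(1+C/b)\Big)+C/b.$$
Since $s\omega\sqrt{N_\ell}=(1+u)\Delta\sqrt{N_\ell/(mw)}$, the claim follows from (B.1). ∎

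### C.3 Proof of part (b)

**The Binomial test.** Take $(N,m)$ with $N/m=\kappa$ as in Section C.1, and let $\Delta=\delta-\delta^*$. On $[0,\delta]$, the derivative of $u\mapsto mp_m(u)$ lies in $[1,1/(1-\delta)]$. Hence
$$\lfloor\kappa\rfloor\delta\le Np_m(\delta),\qquad N\{p_m(\delta)-p_m(\delta^*)\}\le\frac{\lfloor\kappa\rfloor\Delta+\delta}{1-\delta}.$$
Also $p_m(\delta)\le\delta$. Lemma 1 with $\eta=\delta/(1-\delta)$ shows that the Binomial test has power at least $\bar\beta(\delta^*)-C\delta$.

If $b<b_0$ or $bv<1$, then $\delta\le C/(b+1)\le C\kappa^{-1/4}$, and we are done.

**The resplitting test.** Now let $b\ge b_0$ and $bv\ge1$. We claim that
$$\pi\big(N_\ell;p_{n+1}(\delta^*),p_{n+1}(\delta)\big)\le\beta_{\rm G}(\delta^*)+C/b.\tag{C.1}$$
If $\Delta>v/b$, then $\Delta\sqrt{\kappa_0/W}\ge b\sqrt v\ge\sqrt b$. So $\beta_{\rm G}(\delta^*)\ge1-C/b$, and (C.1) is immediate.

If $\Delta\le v/b$, apply Lemma 2 to the kernel $\max_{i\le n+1}Z_i$ under $\mathrm{Bernoulli}(p_{n+1}(\delta))$. By Proposition 1, its weight is exactly $W$. The law $P_s$ is Bernoulli with parameter at most $p_{n+1}(\delta^*)$, so (C.1) follows from the monotonicity of $\pi$.

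If $N_u=0$, the left side of (C.1) is at least $\bar\beta(\delta^*)$. In general it is at least $\bar\beta(\delta^*)-C/n$. To see this, compare it with the first term of (3.2), using Lemma 1 with $\eta=1/n$. The hypotheses hold because $p_{n+1}(\delta)\le p_n(\delta)\le1/n$, and because the derivative of $p_n(\cdot)$ is at most $1+1/n$ times that of $p_{n+1}(\cdot)$.

By Theorem 1, the resplitting test therefore has power at least
$$\bar\beta(\delta^*)-C\big(\kappa^{-1/4}+\mathbf 1\{N_u>0\}/n\big).$$
We use the Binomial test if $r=\delta$, and the resplitting test otherwise. This choice does not depend on $(\mathcal A,P)$. The final claim follows because $\bar\beta$ is nonincreasing. ∎

## D Proof of Theorem 3

The lower bound on $\beta$ follows from Theorem 1. For the upper bound, put $\Delta=\delta-\delta_1$. As in Section C.3, the claim is trivial if $b<b_0$ or $\Delta>v/b$, so assume neither holds.

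Let $m=n+1$ if $N_u=0$, and $m=n$ otherwise. By (K1) and (K2), there is a kernel $h$ on $[0,1]^m$ with mean $\delta$ and weight
$$w\ge\max\{v/2,\ (1-1/b)W_m(\delta)\}.$$
Extend $h$ by zero outside $[0,1]^m$, and define the symmetric algorithm
$$\mathcal A[\mathcal D;\xi](x)=(1+\epsilon)\,\mathbf 1\{|\mathcal D|=n,\ \xi<h\}.$$
If $m=n+1$, evaluate $h$ at the first coordinates of $x_1,\dots,x_n,x$. If $m=n$, evaluate it at $y_1,\dots,y_n$. Give that coordinate of the data the law $P_s$ of Lemma 2, and set all other coordinates to zero. Then $\delta^*=\mathbb E_sh$, and any unlabeled points carry no information about $s$.

By Lemma 2(i) and continuity in $s$, a valid test has size at most $\alpha$ at $s=0$. Lemma 2(ii) then gives
$$\beta(\delta_1)\le\Phi\Big(z_\alpha+\Delta\sqrt{N_\ell/(mw)}\Big)+C/b.$$
By the choice of $w$ and (K4),
$$\sqrt{N_\ell/(mw)}\le(1-1/b)^{-1/2}\big(1+\mathbf 1\{N_u>0\}/n\big)\sqrt{\kappa_0/W}.$$
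Applying (B.1) completes the proof. ∎

## E Proof of Theorem 4

### E.1 Proof of part (a)

We use the inequality of Finner (1992). Suppose each of finitely many functions $f_t\ge0$ depends only on those members of an independent family whose indices lie in $t$. If $\omega_t\ge0$ and $\sum_{t\ni i}\omega_t\le1$ for every index $i$, then
$$\mathbb E\prod_tf_t^{\omega_t}\le\prod_t(\mathbb Ef_t)^{\omega_t}.$$

Let $t$ range over all blocks made of data points with distinct indices. Let $f_t$ be the probability, over the seed, that block $t$ is not flagged. By the strong law of large numbers, a black-box test can compute every $f_t$ exactly, almost surely, with countably many calls. Also $\mathbb Ef_t=1-\delta^*$.

Put $u=\min\{\kappa,N_u\}$. Spread total weight $u$ evenly over the blocks with an unlabeled test point, and total weight $\kappa-u$ evenly over those with a labeled test point. Blocks of the second kind exist when $\kappa>u$, since then $N_\ell\ge(n+1)\kappa-N_u>n$. Each unlabeled point receives weight $u/N_u\le1$. Each labeled point receives weight $\{(n+1)\kappa-u\}/N_\ell$, which is at most $1$ by the definition of $\kappa$.

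Certify stability with probability
$$\min\Big\{1,\ \alpha(1-\delta)^{-\kappa}\prod_tf_t^{\omega_t}\Big\}.$$
By Finner's inequality, $\mathbb P\{\widehat T=1\}\le\alpha\{(1-\delta^*)/(1-\delta)\}^\kappa$, so the test is valid.

If every $f_t$ equals $1-\delta^*$ almost surely, the power is exactly $\beta_{\rm KB}(\delta^*)$. This holds whenever $\delta^*=0$. It also holds, with $\delta^*=\delta_1$, for the algorithm $\mathcal A[\mathcal D;\xi]\equiv(1+\epsilon)\mathbf 1\{|\mathcal D|=n,\ \xi<\delta_1\}$. ∎

### E.2 Proof of part (b)

We replace $P$ by the empirical law of a large sample, a device used for example by Barber (2020). Let $N=N_\ell+N_u$. Draw $M\ge N$ i.i.d. points from $P$, called the pool, and let $\widehat P$ be their empirical law. Almost surely their features are distinct, and so are their responses.

Since $\kappa<1$, either $N_\ell<n$ or $N\le n$. We *mark* certain pairs $(\mathcal D,x)$ with $|\mathcal D|=n$.

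- If $N_\ell<n$, mark the pair when the responses in $\mathcal D$ are $n$ distinct responses from the pool.
- Otherwise, mark it when $x$ and the features in $\mathcal D$ are $n+1$ distinct features from the pool.

Let $K$ be the least positive integer such that $\widehat\mu_{n-1}(X_{n+1})\ge K-\epsilon$ has probability at most $1/M$ under $\widehat P$. Let $\mathcal A'$ predict $K$ on marked pairs and agree with $\mathcal A$ elsewhere. Then $\mathcal A'$ is symmetric and depends only on the unordered pool.

Under $\widehat P$, the instability probability of $\mathcal A'$ is at least $1-(n+1)^2/M$, which exceeds $\delta$ for large $M$. So, given the pool, a valid test certifies $(\mathcal A',\widehat P,n)$ with probability at most $\alpha$.

Sampling $N$ points from the pool with and without replacement differ by at most $N^2/M$ in total variation. By exchangeability, the test run with $\mathcal A'$ on the first $N$ pool points, with the last $N_u$ labels hidden, certifies with probability at most $\alpha+N^2/M$.

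Now run the test with $\mathcal A$ on the same data and with the same randomness. Given these, it queries a fixed countable set of features and responses, while each unobserved pool feature or response has an atomless conditional law. So almost surely it queries no unobserved pool value.

Every marked pair contains such a value, so no marked pair is queried. By induction over the rounds, the runs with $\mathcal A$ and $\mathcal A'$ coincide. Thus $\mathbb P\{\widehat T=1\}\le\alpha+N^2/M$ at $(\mathcal A,P,n)$, and letting $M\to\infty$ finishes the proof. ∎
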